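# Bayesian Two-stage Sequential Diagnosis of a Passing Change: Exact Information Rate and a Universal Weak-sensor Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study two-stage Bayesian sequential change diagnosis (SCD) when a change travels at random in one direction along an infinite linear array, and each sensor responds only as the change passes. The hidden trajectory then limits performance at first order, through the information rate of an infinite-state hidden Markov model. For geometric propagation and sensors whose law changes from Gamma($\alpha$) to Gamma($\alpha+1$), we find this rate in closed form, together with the limiting law of the optimal filter. A comparison inequality shows that the same formula is asymptotically exact for all weak sensors satisfying a third-moment condition, uniformly in the propagation probability. For such sensors and any fixed step law of span one and finite variance $\sigma^2>0$, the information per affected sample is asymptotically $q^2/(3\sigma^2)$, where $q$ is its value on a known trajectory. Finally, for geometric propagation, under moment and identifiability assumptions, we determine the optimal two-stage cost to first order in a small-cost, rare-change regime. A threshold rule attains it.**

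***Index Terms*—Change Diagnosis, Sensor Arrays, Hidden Markov Models, Directed Polymers**

## I. Introduction

In sequential change diagnosis (SCD), an observer must detect a change quickly and determine its type [3]. The two-stage formulation [2] allows sampling to continue between the alarm and the identification. Ma, Lai and Cui [1] studied this problem when the change crosses a sensor array with geometric delays, as in [4]. They proved asymptotic optimality of a threshold rule, and asked what additional sensors contribute and what happens under more general propagation models.

In [1], the array is finite and an affected sensor stays affected. Eventually every sample comes from the post-change law, so the propagation probabilities disappear from the leading term of the detection delay. The cost of not knowing how the change moves is invisible at that order.

This cost is central when the change is visible only as it passes. A crack emits at its tip, and an AC-coupled sensor registers only the onset of a disturbance. Even a permanent level shift gives just one informative sample per sensor if the sensor noise is a random walk.

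General theory expresses optimal delays through Kullback–Leibler (KL) rates of hidden Markov models [5], [6]. These rates depend on the stationary law of a nonlinear filter and are rarely explicit [7]. For a path hidden in noise, Arias-Castro *et al.* [8] found detection thresholds, and Agaskar and Lu [9] bounded the miss exponent on finite graphs.

The likelihood ratio of a hidden path is the partition function of a directed polymer. Kim and Lamacraft [10] studied this *planted* polymer on the line numerically and heuristically. Gerbino *et al.* [11] study the one-dimensional problem with Gaussian and log-gamma lattice examples and a continuum limit. Higher dimensions are considered in [12].

This paper makes four contributions.

1. For geometric propagation and gamma sensors, we obtain the exact information rate and the limiting filter at every signal strength (Theorem 1).
2. We transfer the formula to general weak sensors, with an explicit error bound that is uniform in the propagation probability (Theorem 2).
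3. We find the first-order optimal two-stage cost for rare changes with unknown time and entry point (Theorem 3).
4. We prove the weak-sensor law $q^2/(3\sigma^2)$ for every step law of span one and finite positive variance (Theorem 4).

Several ingredients come from polymer theory. Our likelihood recursion is that of the strict-weak polymer [13], [14], whose stationary version in pure noise is given in [13]. A related invariant environment for the log-gamma polymer, with altered gamma shapes along a walk, appears in [15]. Analogous rates for other solvable polymers can be obtained by differentiating the moment exponents in [16], [17].

We claim no novelty for the polymer correspondence or for continuum statements. In particular, the constant $1/12$ below is the derivative at $p=1$ of the continuum moment exponent $(p^3-p)/24$ [18]. Theorem 4 uses the chaos expansion method of [19], [20]. Its counterpart for the simple random walk in pure noise is due to Nakashima [21].

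Section II formulates the problem, and Section III treats the posterior probabilities. Section IV computes the information rate, and Section V solves the SCD problem. Section VI covers general propagation laws. Section VII discusses the value of additional sensors, and Section VIII concludes.

## II. Problem Formulation

### A. Change Propagation Model

Sensors are indexed by $l\in\mathbb Z$ and time by $k\ge0$. A pair $(k,l)$ is a *site*. The change time $\lambda$, entry sensor $S$ and type $\theta\in\mathcal I=\{1,\dots,I\}$ are independent. Here $S$ is uniform on $\{1,\dots,M\}$, and

$$\mathbb P(\lambda=k)=\rho(1-\rho)^k,\qquad \mathbb P(\theta=i)=v_i>0.$$

For $0<z<1$, let $K_z(m)=(1-z)z^m$, $m\ge0$. This law has variance $z/(1-z)^2$. A change of type $i$ moves to the right with propagation probability $p_i\in(0,1)$. As in [1], the delays between neighboring sensors are independent with law $K_{1-p_i}$.

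### B. Observation Model

The change marks a sequence of sites $P_0=(\lambda,S),P_1,P_2,\dots$, called the *front*. Given $\theta=i$, let $G_1,G_2,\dots$ be independent with law $K_{z_i}$. We treat two sensor responses together.

- *Arrival response.* A sensor is marked when the change reaches it. Thus $P_m-P_{m-1}=(G_m,1)$ and $z_i=1-p_i$. The number of marks per unit time is $u_i=p_i/(1-p_i)$.
- *Dwell response.* At each time, the sensor at the leading edge is marked, and the edge is at $S$ at time $\lambda$. Thus $P_m-P_{m-1}=(1,G_m)$, $z_i=p_i$ and $u_i=1$.

Given the front and type, the samples $x_{k,l}$ are independent. Their density is $f_\theta$ at marked sites and $f_0$ elsewhere.

For example, suppose sensor $l$ reads $\mu_\theta\mathbf 1\{k\ge\lambda_l\}$ plus a Gaussian random walk, where $\lambda_l$ is its change time. Differencing the readings gives exactly the arrival response.

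Write $\mathbb P_i=\mathbb P(\cdot\mid\theta=i)$ and $W^i=f_i/f_0$. Let $\mathbb E_0$ denote expectation in pure noise.

**Assumption 1.** *For each $i\in\mathcal I$, $f_i\ne f_0$, the two laws are equivalent, and $\mathbb E_0[(W^i)^2+(W^i)^{-\eta_0}]<\infty$ for some $\eta_0>0$.*

**Assumption 2.** *For distinct $i,j\in\mathcal I$, either $f_i=f_j$ and $p_i\ne p_j$, or $f_i-f_0$ is not a positive multiple of $f_j-f_0$.*

### C. Two-stage SCD Problem

A rule $\delta=(\tau_1,\tau_2,d)$ raises an alarm at the stopping time $\tau_1$. It decides $d\in\mathcal I_0=\mathcal I\cup\{0\}$ at the stopping time $\tau=\tau_1+\tau_2\ge\tau_1$. With $\theta_k=\theta\mathbf 1\{\lambda\le k\}$, its cost is

$$C(\delta)=c\,\mathbb E(\tau_1-\lambda)_++rc\,\mathbb E\tau_2+a\,\mathbb P(\tau_1<\lambda)+\sum_{i\ne j\in\mathcal I_0}b_{ij}\,\mathbb P(\theta_\tau=i,d=j).$$

The constants $a,b_{ij}>0$ and $r\in(0,1]$ are fixed.

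## III. Posterior Probability Analysis

Let $\Pi_k^{(i)}$ be the posterior probability of $\theta_k=i$. Let $L_k^i(P)$ be the likelihood ratio, against pure noise, of the data up to time $k$ for a type-$i$ front starting at $P$. Bayes' formula gives

$$O_k^i:=\frac{\Pi_k^{(i)}}{\Pi_k^{(0)}}=\frac{v_i\rho}{M}\sum_{t=0}^k\sum_{s=1}^M(1-\rho)^{t-k-1}L_k^i(t,s).\tag{1}$$

Call the sites of one sensor a *line* under the arrival response, and the sites of one time a line under the dwell response. In both cases the front marks one site in each successive line. Relative to $P_0$, its position in line $m$ is $X_m=G_1+\dots+G_m$. For the analysis, we append unobserved $f_0$ samples at negative times, so every line is indexed by $\mathbb Z$.

Fix a marked density $f$ and a step law $K$ on $\mathbb Z$. Let $Y_{m,x}$ be the sample at position $x$ of line $m$, and put $W_{m,x}=(f/f_0)(Y_{m,x})$. The likelihood ratio and KL divergence of lines $1,\dots,n$ are

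$$Z_n=\sum_{x_1,\dots,x_n}\prod_{m=1}^nK(x_m-x_{m-1})W_{m,x_m},\qquad D_n=\mathbb E_0\varphi(Z_n),$$

where $x_0=0$ and $\varphi(x)=x\log x$.

In pure noise, given the first $m$ lines, $Z_{m+n}/Z_m$ is a convex combination of copies of $Z_n$. Convexity gives $D_{m+n}\le D_m+D_n$, and also $D_1\le q:=\mathrm{KL}(f\|f_0)$. Hence the *information rate*

$$J(f,K)=\lim_n D_n/n=\inf_n D_n/n\le q$$

exists.

Let $\pi_m$ be the conditional law of $X_m$ given lines $1,\dots,m-1$. For $K=K_z$ it is proportional to $U_m$, where $U_1=K_z$ and

$$U_{m+1}(x)=zU_{m+1}(x-1)+(1-z)W_{m,x}U_m(x).\tag{2}$$

This recursion is causal in both coordinates and takes constant work per sample.

## IV. Exact Information Rate

### A. Gamma Sensors

Let $f_0=\mathrm{Gamma}(\alpha)$ and $f=\mathrm{Gamma}(\alpha+1)$, with unit scale and $\alpha>0$. For integer $\alpha$, this describes an energy detector that receives one extra complex Gaussian component when marked. With $\psi$ the digamma function, put

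$$\beta=\frac{\alpha z}{1-z},\qquad g(x)=x\big(\psi(x+1)-\log x\big).$$

Take independent variables $B(x)\sim\mathrm{Beta}(\beta,\alpha)$ for $x\le0$ and $B(x)\sim\mathrm{Beta}(\beta+1,\alpha)$ for $x\ge1$. Define

$$U(0)=1,\qquad \frac{U(x-1)}{U(x)}=\frac{B(x)}z,\qquad \pi^*(x)=\frac{U(x)}{\sum_yU(y)}.\tag{3}$$

**Theorem 1.** *For gamma sensors with any $\alpha>0$, and any $z\in(0,1)$,*

$$\boxed{J(f,K_z)=J_\alpha(z):=\frac{g(\alpha+\beta)-g(\beta)}{\alpha}.}\tag{4}$$

*Moreover, $H:=-\mathbb E\log\pi^*(0)$ is finite, and $0\le D_n-nJ_\alpha(z)\le H$ for all $n$. When the front is present, $\pi_m(X_m+\cdot)$ converges in distribution to $\pi^*$ in $\ell^1(\mathbb Z)$.*

*Proof.* See Appendix A. □

### B. General Sensors

For a sensor pair $(f_0,f)$, put $\xi=f/f_0-1$ and

$$\chi^2=\mathbb E_0\xi^2,\qquad \zeta=\frac{\mathbb E_0|\xi|^3}{\chi^2},\qquad \mathsf d(s)=\mathrm{KL}\big((1-s)f_0+sf\,\|\,f_0\big).$$

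The *weak-sensor limit* is $\zeta\to0$. It implies $\chi\to0$, since $\chi\le\zeta$. For a shift $\mu$ of a standard Gaussian, $\chi^2=e^{\mu^2}-1$ and $\zeta=O(|\mu|)$ as $\mu\to0$.

**Lemma 1.** *Suppose two sensor pairs with finite KL divergences satisfy $\mathsf d(s)\le\mathsf d'(s)$ for all $s\in[0,1]$. Then $D_n\le D_n'$ for every $n$ and every step law.*

**Theorem 2.** *Let $0<\chi^2<\infty$ and $z\in(0,1)$.*

*(i) $J(f,K_z)\ge J_\alpha(z)>0$ for $\alpha=2/\|f-f_0\|_1^2$.*

*(ii) If $\zeta\le1/50$, then*

$$(1-6\zeta)^2\le\frac{J(f,K_z)}{J_{1/\chi^2}(z)}\le(1+6\zeta)^2.$$

*(iii) For fixed $z$, $J(f,K_z)\sim\chi^4(1-z)^2/(12z)$ as $\zeta\to0$.*

*Proof.* Both statements are proved in Appendix B. □

## V. Low-complexity Rule

Assumptions 1 and 2 hold throughout this section. The densities and propagation probabilities are fixed.

### A. Threshold SCD Rule

For $c<1/2$, we use the following version $\delta_T$ of the rule in [1]:

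$$\tau_1=\inf\{k:\Pi_k^{(0)}\le c\},\qquad \tau=\inf\{k:\max_{i\in\mathcal I}\Pi_k^{(i)}\ge1-c\}.$$

The decision $d$ is the maximizing type. Clearly $\tau\ge\tau_1$.

### B. Growth of the Likelihood Ratios

Give a candidate path a factor $K_{z_j}$ for each step and a factor $W^j$ for each site after its first. Under $\mathbb P_i$, let $Z^j(m,n)$ be the total weight of the paths from $P_m$ to $P_n$, with $Z^j(m,m)=1$. These weights are supermultiplicative, so

$$J_{ij}=\lim_n\frac1n\mathbb E_i\log Z^j(0,n)=\sup_n\frac1n\mathbb E_i\log Z^j(0,n)$$

exists. Write $J_{ij}^+=\max(J_{ij},0)$, and define

$$w(i,0)=u_iJ_{ii},\qquad w(i,j)=u_i(J_{ii}-J_{ij}^+)\quad(j\in\mathcal I\setminus\{i\}).$$

**Proposition 1.** *We have $J_{ii}=J(f_i,K_{z_i})$ and $0<w(i,j)\le w(i,0)$. Furthermore:*

*(i) If $f_i=f_j$, then $w(i,j)=u_i\min\{J_{ii},\mathrm{KL}(K_{z_i}\|K_{z_j})\}$.*

*(ii) If $\mathbb E_0[W^iW^j]\le1$, then $w(i,j)=w(i,0)$.*

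In case (i), the rate for distinguishing two speeds is the smaller of the detection rate and the rate available from noiseless sensors. Case (ii) includes opposite Gaussian mean shifts, as in the experiments of [1].

Call a family of nonnegative random variables *tame* if some moment of positive order is uniformly bounded. Finite sums and products of tame families are tame.

**Proposition 2.** *Fix $i\in\mathcal I$ and $\varepsilon>0$. Under $\mathbb P_i$ there is a variable $R\ge1$, tame uniformly in $M$ and in sufficiently small $\rho$, such that for all $n\ge0$ and $j\in\mathcal I$,*

$$R^{-1}e^{(u_iJ_{ij}-\varepsilon)n}\le L^j_{\lambda+n}(P_0)\le Re^{(u_iJ_{ij}^++\varepsilon)n},\tag{5}$$

$$(1-\rho)^{n+1}O^j_{\lambda+n}\le Re^{\varepsilon n}\Big(1+\frac\rho M e^{u_iJ_{ij}^+n}\Big).\tag{6}$$

*Proof.* Both propositions are proved in Appendix C. □

### C. Asymptotic Optimality

**Theorem 3.** *Consider either response under Assumptions 1 and 2. Let $c\to0$ and $\rho\to0$, with $\rho\ge c$ and $\log M=O(\log(1/c))$. Put*

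$$T_i=\frac{\log(M/(c\rho))}{u_iJ(f_i,K_{z_i})},\qquad T_i'=\max\Big\{T_i,\ \max_{j\in\mathcal I\setminus\{i\}}\frac{\log(1/c)}{w(i,j)}\Big\}.$$

*Then*

$$\inf_\delta C(\delta)\sim C(\delta_T)\sim c\sum_{i\in\mathcal I}v_i\big[(1-r)T_i+rT_i'\big].\tag{7}$$

*Proof.* See Appendix D. □

Consider the drifting Gaussian sensors of Section II-B, with unit increment variance. As $\mu_i\to0$, Theorem 2 shows that the coefficient of $\log(M/(c\rho))$ in $T_i$ is asymptotic to

$$\frac{12(1-p_i)^2}{p_i^3\mu_i^4}.$$

The reciprocal information rate on a known trajectory is only $2(1-p_i)/(p_i\mu_i^2)$.

## VI. Extension to General Propagation Laws

A law on $\mathbb Z$ has *span one* if the differences of its support points generate $\mathbb Z$. For weak sensors, such a law affects the leading term of the rate only through its variance.

**Theorem 4.** *Fix a step law $K$ of span one and variance $\sigma^2\in(0,\infty)$. As $\zeta\to0$,*

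$$\boxed{J(f,K)\sim\frac{\chi^4}{12\sigma^2}\sim\frac{q^2}{3\sigma^2}.}$$

*Proof.* See Appendix E. □

## VII. Benefit of Additional Sensors

Consider the arrival response with $P_0$ known. The complete records of the next $L$ sensors carry $D_L$ nats against pure noise. Each additional sensor therefore contributes $J$ nats asymptotically. For gamma sensors, the total differs from $LJ$ by at most $H$.

Table I evaluates (4) at the propagation probability $0.2$ used in [1]. The loss relative to $q$ is substantial even at moderate signal strength.

**Table I: Information per marked sample for gamma sensors**

| $\alpha$ | Known trajectory, $q$ | Dwell, $J_\alpha(0.2)$ | Arrival, $J_\alpha(0.8)$ |
|---|---|---|---|
| 1 | 0.423 | 0.147 | $4.11\times10^{-3}$ |
| 4 | 0.120 | 0.0152 | $2.60\times10^{-4}$ |
| 16 | 0.0309 | 0.00103 | $1.63\times10^{-5}$ |

## VIII. Conclusion and Future Work

We have computed how much information is lost when the trajectory of a passing change is hidden. The answer is exact for gamma sensors with geometric propagation and universal in the weak-sensor limit.

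The cost formula (7) is a first-order result for one geometric front on an infinite array. Two fronts, finite-array effects and planar arrays are not covered. A closed form for $w(i,j)$ outside the two cases of Proposition 1 also remains open.

## Appendix A: Proof of Theorem 1

Each $U(x)$ in (3) is a product of $|x|$ independent, identically distributed, nonconstant factors of mean one. Thus $\mathbb E\sqrt{U(x)}$ decays exponentially in $|x|$. It follows that $\mathbb E(\sum_xU(x))^{1/2}<\infty$, so $\pi^*$ is well defined and $H<\infty$.

**Lemma 2.** *Let $U$ be as in (3). Independently, take $G\sim K_z$ and independent samples $Y_0\sim\mathrm{Gamma}(\alpha+1)$ and $Y_x\sim\mathrm{Gamma}(\alpha)$, $x\ne0$. Put*

$$U'(x)=\frac{1-z}{\alpha}\sum_{y\le x}z^{x-y}Y_yU(y).$$

*Then $U'(G+\cdot)/U'(G)$ has the law of $U$, and $\mathbb E\log U'(G)=J_\alpha(z)$.*

*Proof.* Define $V(x)=(\alpha+\beta)U'(x)/U(x)$ and $B'(x)=zU'(x-1)/U'(x)$. Then

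$$V(x)=Y_x+B(x)V(x-1),\qquad B'(x)=\frac{B(x)V(x-1)}{V(x)}.\tag{8}$$

We use two classical facts about independent variables. The product of a Beta$(s,t)$ and a Gamma$(s+t)$ variable is Gamma$(s)$. The sum of a Gamma$(s)$ and a Gamma$(t)$ variable is Gamma$(s+t)$, and is independent of the first summand's share, which is Beta$(s,t)$.

For $x<0$, the first recursion in (8) therefore preserves Gamma$(\alpha+\beta)$. Products of the $B(x)$ tend to zero, so an initial value placed far to the left is forgotten. Hence $V(x)\sim\mathrm{Gamma}(\alpha+\beta)$ for $x<0$. Proceeding from left to right gives the following laws.

| Position | $B(x)V(x-1)$ | $V(x)$ | $B'(x)$ |
|---|---|---|---|
| $x<0$ | Gamma$(\beta)$ | Gamma$(\alpha+\beta)$ | Beta$(\beta,\alpha)$ |
| $x=0$ | Gamma$(\beta)$ | Gamma$(\alpha+\beta+1)$ | Beta$(\beta,\alpha+1)$ |
| $x>0$ | Gamma$(\beta+1)$ | Gamma$(\alpha+\beta+1)$ | Beta$(\beta+1,\alpha)$ |

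Induction from any negative position shows that $V(x)$ and the outputs $B'$ produced so far are mutually independent. Thus all the $B'(x)$ are independent.

Let $Q_y$ be the product law with factors Beta$(\beta,\alpha)$ at $x\le y$ and Beta$(\beta+1,\alpha)$ at $x>y$. Let $\widehat Q_y$ be obtained by replacing its factor at $y$ with Beta$(\beta,\alpha+1)$. We have $B\sim Q_0$ and $B'\sim\widehat Q_0$.

Multiply the beta density by $b+(1-b)$ and use $\beta/(\alpha+\beta)=z$. This gives the mixture identity

$$\mathrm{Beta}(\beta,\alpha)=z\,\mathrm{Beta}(\beta+1,\alpha)+(1-z)\,\mathrm{Beta}(\beta,\alpha+1).$$

Hence $Q_y=zQ_{y-1}+(1-z)\widehat Q_y$. Iteration yields

$$Q_0=\sum_{m\ge0}(1-z)z^m\widehat Q_{-m}.$$

The right side is the law of $B'(G+\cdot)$, which proves invariance.

Finally, $U'(G)=\frac{V(0)}{\alpha+\beta}\prod_{x=1}^G\frac z{B'(x)}$ and $\mathbb EG=\beta/\alpha$. The table gives

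$$\mathbb E\log U'(G)=\frac{g(\alpha+\beta)}{\alpha+\beta}+\frac\beta\alpha\Big(\frac{g(\alpha+\beta)}{\alpha+\beta}-\frac{g(\beta)}\beta\Big)=J_\alpha(z).\qquad\square$$

Now let the front be present. Run (2), with $W=Y/\alpha$, from $\widetilde U_1(x)=U(x-X_1)$, where $U$ is independent of the front and data. Let $\widetilde\pi_m$ be the normalized solution. By Lemma 2, $\widetilde\pi_m(X_m+\cdot)$ has the law of $\pi^*$ for every $m$.

Put $\widetilde Z_n=\sum_x\widetilde U_{n+1}(x)/\sum_x\widetilde U_1(x)$. Stationarity and $H<\infty$ give

$$\mathbb E\log\widetilde Z_n=\mathbb E\log\frac{\widetilde U_{n+1}(X_{n+1})}{\widetilde U_1(X_1)}=nJ_\alpha(z).$$

Let $Z_n'$ be the likelihood ratio of lines $1,\dots,n$ given $X_1$. Then $\mathbb E\log Z_n'=q+D_{n-1}$. Given $(U,X_1)$, the function $\widetilde Z_n$ is also a probability density relative to pure noise, and $\widetilde Z_n\ge\widetilde\pi_1(X_1)Z_n'$. Therefore

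$$0\le\mathbb E\log(Z_n'/\widetilde Z_n)=q+D_{n-1}-nJ_\alpha(z)\le H.\tag{9}$$

This proves (4). Together with $J\le q$ and $D_n\ge nJ$, it also proves the bounds on $D_n$.

It remains to prove convergence of the filter. Let $\pi_m'$ be the predictive law of $X_m$ when $X_1$ is also known. Under a predictive law $\pi$, the next sample at position $x$ has density $f_0+\pi(x)(f-f_0)$. The chain rule, Pinsker's inequality and (9) imply

$$\tfrac12\|f-f_0\|_1^2\sum_m\mathbb E\|\pi_m'-\widetilde\pi_m\|_\infty^2\le H.$$

Also,

$$\|\pi_m'-\widetilde\pi_m\|_1\le2\sum_x\min\{\widetilde\pi_m(x),\|\pi_m'-\widetilde\pi_m\|_\infty\}.$$

The right side tends to zero in probability, because the recentered $\widetilde\pi_m$ has a fixed law. Since $\pi_{m+1}'(X_{m+1}+\cdot)$ and $\pi_m(X_m+\cdot)$ have the same law, the theorem follows. □

## Appendix B: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* We use Lindeberg's device of replacing one variable at a time. First restrict $Z_n$ to paths in a finite set of sites. As a function of one weight $W$, it equals $A+A'W$, where $A,A'\ge0$ are independent of $W$.

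If $A+A'>0$, put $s=A'/(A+A')$. Since $\mathbb E_0W=1$,

$$\mathbb E_0[\varphi(A+A'W)\mid A,A']=\varphi(A+A')+(A+A')\,\mathsf d(s).$$

Replacing $W$ by a weight from the second sensor pair cannot decrease this expectation. Replace all weights in turn. Then remove the restriction by dominated convergence, using the bound $1+|\varphi(Z_n)|$. □

*Proof of Theorem 2.* Integrate by parts in the classical formula

$$\psi(x+1)-\log x=\int_0^\infty e^{-xt}\Big(\frac1t-\frac1{e^t-1}\Big)dt.$$

This gives $g(x)=\frac12-\int_0^\infty e^{-xt}\omega(t)\,dt$, where $\omega(t)=t^{-2}-(2\sinh(t/2))^{-2}$.

The function $\omega$ is positive, and $\omega(0+)=1/12$. It is decreasing, because $\omega'<0$ is equivalent to Lazarević's inequality $(\sinh y/y)^3>\cosh y$ for $y>0$ [22]. Consequently,

$$\alpha^2J_\alpha(z)=\int_0^\infty e^{-tz/(1-z)}(1-e^{-t})\,\omega(t/\alpha)\,dt\tag{10}$$

is positive and increases with $\alpha$ to $(1-z)^2/(12z)$.

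For (i), Pinsker's inequality gives $\mathsf d(s)\ge s^2\|f-f_0\|_1^2/2$. The gamma pair has $\chi^2=1/\alpha$, so its function satisfies $\mathsf d_\alpha(s)\le s^2/\alpha$. Apply Lemma 1.

For (ii), use $|\varphi(1+y)-y-y^2/2|\le|y|^3/2$ for $y\ge-1$. This follows from the power series when $y\le0$ and from Taylor's theorem when $y\ge0$. It yields

$$(1-\zeta)\chi^2s^2/2\le\mathsf d(s)\le(1+\zeta)\chi^2s^2/2.\tag{11}$$

A gamma pair with $\alpha\ge1$ has $\mathbb E_0\xi^4\le9/\alpha^2$, so its third-moment ratio is at most $3/\sqrt\alpha$. Choose $1/\alpha_\pm=(1\pm6\zeta)\chi^2$. Both ratios are then at most $3.2\zeta$. For $\zeta\le1/50$,

$$(1-6\zeta)(1+3.2\zeta)\le1-\zeta,\qquad(1+6\zeta)(1-3.2\zeta)\ge1+\zeta.$$

Thus $\mathsf d_{\alpha_-}\le\mathsf d\le\mathsf d_{\alpha_+}$, and Lemma 1 gives $J_{\alpha_-}(z)\le J(f,K_z)\le J_{\alpha_+}(z)$. Monotonicity of (10) proves (ii), and its limit proves (iii). □

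## Appendix C: Proofs of Propositions 1 and 2

Work under $\mathbb P_i$. The pairs consisting of $G_m$ and line $m$ recentered at $P_m$ are i.i.d. Hence the weights $Z^j(m,n)$ are stationary, and are independent over disjoint intervals $(m,n]$.

Let $Z_n^j\ge Z^j(0,n)$ be the corresponding weight with a free endpoint. Put $\gamma=\mathbb E_0[W^iW^j]<\infty$. Given the front, $W^j$ has mean $\gamma$ at marked sites and mean one elsewhere. In particular, $\mathbb E_iZ_n^j\le\max(1,\gamma)^n$. Below, $C$ denotes a constant that may change from line to line.

**Lemma 3.** *For every $\varepsilon>0$ there are $t\in(0,1)$ and $C$ such that, for all $n$,*

$$\mathbb E_iZ^j(0,n)^{-t}\le Ce^{-tn(J_{ij}-\varepsilon)},\qquad\mathbb E_i(Z_n^j)^t\le Ce^{tn(J_{ij}^++\varepsilon)}.\tag{12}$$

*Proof.* Put $F(m,n)=\log Z^j(m,n)$. The weight of the true path is a lower bound for $Z^j(0,T)$. By Assumption 1 and Cauchy–Schwarz, that weight has a finite negative moment. Thus $F(0,T)$ has a finite moment generating function near zero, and $J_{ij}$ is finite.

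Choose $T$ with $\mathbb E_iF(0,T)>T(J_{ij}-\varepsilon)$. For small $t$, we have $\mathbb E_ie^{-tF(0,T)}\le e^{-tT(J_{ij}-\varepsilon)}$. Superadditivity over independent blocks proves the first bound.

For the second, let

$$\Delta_T=\max_{0\le m\le n\le T}\big[(n-m)J_{ij}-F(m,n)\big]\ge0.$$

The first bound gives $\mathbb E_ie^{t\Delta_T}\le C(T+1)^2e^{t\varepsilon T}$. Since $\varepsilon$ is arbitrary, $\mathbb E_i\Delta_T=o(T)$. Superadditivity also gives

$$F(m,n)\le F(0,T)-F(0,m)-F(n,T)\le F(0,T)-TJ_{ij}+TJ_{ij}^++2\Delta_T.$$

Therefore $F^*=\max_{m\le n\le T}F(m,n)\ge0$ satisfies $\mathbb E_iF^*\le TJ_{ij}^++o(T)$.

Let $\Xi$ be the total weight of paths that start anywhere in line $0$, end in line $T$, and visit one of $P_1,\dots,P_T$. Splitting at the first and last visits gives

$$\Xi=\sum_{1\le m\le n\le T}A_mZ^j(m,n)A_n',$$

where $A_m$ includes the factor at $P_m$. Step probabilities sum to one both forward and backward. Thus, given the front, the three factors are independent, and $A_m$ and $A_n'$ have means at most $\gamma$ and $1$. It follows that $\mathbb E_i\Xi<\infty$ and

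$$\mathbb E_i\log(1+\Xi)\le\mathbb E_iF^*+\log(1+\gamma T^2)\le TJ_{ij}^++o(T).\tag{13}$$

In block $h$, separate the paths that avoid the front from those that meet it. This gives

$$Z^j_{hT}/Z^j_{(h-1)T}\le N_h+\Xi_h\le(1+N_h)(1+\Xi_h).$$

Here $N_h$ has mean at most one given the earlier blocks, and the $\Xi_h$ are i.i.d. copies of $\Xi$. For $t\le1/2$, Cauchy–Schwarz and Jensen's inequality yield

$$\mathbb E_i(Z^j_{hT})^t\le2^{th}\big(\mathbb E_i(1+\Xi)^{2t}\big)^{h/2}.$$

Choose $T$ large and then $t$ small, and apply (13). An incomplete final block changes only the constant. □

*Proof of Proposition 1.* Lemma 3 and Jensen's inequality give $J_{ii}\le J(f_i,K_{z_i})\le J_{ii}^+$. The middle term is positive by Theorem 2, so equality holds.

Suppose $f_i=f_j$. All paths from $P_0$ to $P_n$ have the same ratio of probabilities under the two geometric laws. Hence

$$Z^j(0,n)=Z^i(0,n)\prod_{m=1}^n\frac{K_{z_j}(G_m)}{K_{z_i}(G_m)}.$$

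This proves (i), and positivity in that case. If $\gamma\le1$, then $\mathbb E_iZ^j(0,n)\le1$ and $J_{ij}\le0$, proving (ii).

Now suppose $f_i\ne f_j$. By Assumption 2, $f_i-f_0$ has $L^1$ distance $\kappa>0$ from the ray $\{s(f_j-f_0):s\ge0\}$. Let $\pi_m$ be the type-$i$ predictive law, and $\chi_i^2$ the type-$i$ chi-square divergence. Apply the chain rule, and Pinsker's inequality to the sample at a mode of $\pi_m$:

$$D_n-\mathbb E_i\log Z^j(0,n)\ge\mathbb E_i\log\frac{Z_n^i}{Z_n^j}\ge\frac{\kappa^2}2\sum_{m=1}^n\mathbb E_i\|\pi_m\|_\infty^2.$$

Bounding KL divergence by chi-square divergence gives

$$D_m-D_{m-1}\le\chi_i^2\,\mathbb E_i\sum_x\pi_m(x)^2\le\chi_i^2\,\mathbb E_i\|\pi_m\|_\infty.$$

By Cauchy–Schwarz, $J_{ii}-J_{ij}\ge\kappa^2J_{ii}^2/(2\chi_i^4)>0$. □

*Proof of Proposition 2.* We repeatedly use the fact that a sum of nonnegative variables is tame if their moments of some order $t\le1$ are uniformly summable. Constant multiples of $\varepsilon$ are absorbed at the end.

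Let $\nu_n$ be the index of the last mark at or before time $\lambda+n$. Under the dwell response, $\nu_n=n$. Under the arrival response, $\nu_n$ is a sum of $n+1$ independent geometric variables of mean $u_i$. In both cases, for every real $y$,

$$\sup_n e^{y(\nu_n-u_in)-\varepsilon n}\quad\text{is tame}.\tag{14}$$

Keeping only paths through $P_{\nu_n}$ and $P_{\nu_n+1}$ gives

$$L^j_{\lambda+n}(P_0)\ge W^j(P_0)\,Z^j(0,\nu_n)\,K_{z_j}(G_{\nu_n+1}).$$

By (12), the supremum over $m$ of $e^{(J_{ij}-\varepsilon)m}/[W^j(P_0)Z^j(0,m)K_{z_j}(G_{m+1})]$ is tame. With (14), this proves the lower bound in (5).

In $(1-\rho)^{n+1}O^j_{\lambda+n}$, a path starting at time $t_0$ has coefficient $v_j(\rho/M)(1-\rho)^{t_0-\lambda}$. We split the paths into two classes.

*Paths that avoid the front up to time $\lambda+n$.* Given the front, their total has mean at most $(1-\rho)^{-\lambda}$. Since $\mathbb E(1-\rho)^{-\lambda/2}\le2$, this total is at most $Re^{\varepsilon n}$ for all $n$, with $R$ tame.

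*Paths that meet the front.* Split at the first and last visits. Their total is at most

$$\frac\rho M\sum_{0\le m\le m'\le\nu_n}\widehat A_m\,W^j(P_m)\,Z^j(m,m')\,\widehat A'_{m',n}.\tag{15}$$

The final piece $\widehat A'_{m',n}$ has conditional mean at most one. The initial piece $\widehat A_m$ sums over all starting sites. In it we bound $(1-\rho)^{t_0-\lambda}$ by $(1-\rho)^{-E}$, where $E$ is the time elapsed before reaching $P_m$.

To bound $\widehat A_m$, replace the marked samples by fresh $f_0$ samples, drop the avoidance restriction, and read paths backward from $P_m$. Paths with $h$ steps then contribute a variable distributed as $Z_h^{[1]}$ in pure noise. Here $Z_h^{[s]}$ denotes $Z_h^j$ with the extra path factor $(1-\rho)^{-sE}$.

Apply Lemma 3 with true type $j$. Since $J_{jj}>0$, there are $t\in(0,1)$ and $\delta_0>0$ with

$$\mathbb E_0(Z_h^j)^{1-t}=\mathbb E_j(Z_h^j)^{-t}\le Ce^{-\delta_0h}.$$

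Also, $Z_h^{[1]}\le(Z_h^jZ_h^{[2]})^{1/2}$. For small $\rho$ we have $\mathbb E_0Z_h^{[2]}\le e^{C\rho h}$, since $E$ is either $h$ or a sum of $h$ geometric variables. Cauchy–Schwarz now shows that $\mathbb E_0(Z_h^{[1]})^{1-t}$ decays exponentially, uniformly in small $\rho$. Thus $\mathbb E_i\widehat A_m^{1-t}\le C$.

It follows that each of

$$\sup_m\widehat A_mW^j(P_m)e^{-\varepsilon m},\qquad\sup_{m\le m'}Z^j(m,m')e^{-(J_{ij}^++\varepsilon)m'},\qquad\sup_{n,\ m'\le\nu_n}\widehat A'_{m',n}e^{-\varepsilon(m'+n)}$$

is tame. By (14), expression (15) is at most $R(\rho/M)e^{(u_iJ_{ij}^++C\varepsilon)n}$. This proves (6). Paths starting at $P_0$ belong to the second class, which also proves the upper bound in (5). □

## Appendix D: Proof of Theorem 3

Put $\ell=\log(1/c)$ and $\ell'=\log(M/(c\rho))$. Then $\ell\le\ell'=O(\ell)$.

*Achievability.* Under $\mathbb P_i$, equation (1) gives

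$$(1-\rho)^{n+1}O^i_{\lambda+n}\ge v_i(\rho/M)L^i_{\lambda+n}(P_0).$$

We have $\Pi^{(0)}\le1/O^i$ and $1-\Pi^{(i)}\le(1+\sum_{j\ne i}O^j)/O^i$. Proposition 2 therefore gives a tame $R\ge1$ with

$$\Pi^{(0)}_{\lambda+n}\le R\frac M\rho e^{-(w(i,0)-2\varepsilon)n},$$

$$1-\Pi^{(i)}_{\lambda+n}\le R\Big[\frac M\rho e^{-(w(i,0)-2\varepsilon)n}+\sum_{j\in\mathcal I\setminus\{i\}}e^{-(w(i,j)-2\varepsilon)n}\Big].$$

Solve for the first $n$ at which each right side is at most $c$. Since $\mathbb E_i\log R=O(1)$ and $\varepsilon$ is arbitrary, the threshold rule satisfies

$$\mathbb E_i(\tau_1-\lambda)_+\le(1+o(1))T_i,\qquad\mathbb E_i(\tau-\lambda)_+\le(1+o(1))T_i'.$$

Its false alarm and misdiagnosis probabilities are at most $c$. For every rule,

$$0\le\tau_2-\big[(\tau-\lambda)_+-(\tau_1-\lambda)_+\big]\le(\lambda-\tau_1)_+.\tag{16}$$

For the threshold rule, memorylessness gives $\mathbb E(\lambda-\tau_1)_+=\mathbb P(\tau_1<\lambda)/\rho\le1$. This proves the upper bound in (7).

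*Converse.* It suffices to consider rules of cost $O(c\ell)$. Their stopping times are finite almost surely. Both $\mathbb P(\tau_1<\lambda)$ and $\mathbb P(d\ne\theta)$ are $O(c\ell)$. Fix $\eta\in(0,1)$.

Let $n=\lfloor(1-\eta)T_i\rfloor$. Then $(\rho/M)e^{w(i,0)n}\le e^{(1-\eta)\ell}$. Apply (6) with small $\varepsilon$, using $J_{ij}^+\le J_{ii}$, $n=O(\ell)$ and $\rho\to0$. With $\mathbb P_i$-probability tending to one,

$$\Pi_k^{(0)}\ge e^{-(1-\eta/2)\ell}\qquad\text{for all }\lambda\le k\le\lambda+n.$$

Since $\mathbb E\Pi_{\tau_1}^{(0)}=\mathbb P(\tau_1<\lambda)$, we obtain

$$\mathbb P_i(\tau_1\le\lambda+n)\le o(1)+e^{(1-\eta/2)\ell}O(c\ell)=o(1).$$

Thus both $\mathbb E_i(\tau_1-\lambda)_+$ and $\mathbb E_i(\tau-\lambda)_+$ are at least $(1-\eta-o(1))T_i$.

Next take $j\ne i$. If $J_{ij}\le0$, then $\ell/w(i,j)\le T_i$ and nothing more is needed. Otherwise put $n=\lfloor(1-\eta)\ell/w(i,j)\rfloor$. By (5), with $\mathbb P_i$-probability tending to one,

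$$L^i_{\lambda+n}(P_0)/L^j_{\lambda+n}(P_0)\le e^{(1-\eta/2)\ell}.$$

Change measure conditionally on $P_0$, whose law does not depend on the type. This gives

$$\mathbb P_i(\tau\le\lambda+n,\ d=i)\le o(1)+e^{(1-\eta/2)\ell}\,\mathbb P_j(d=i)=o(1).$$

Also $\mathbb P_i(d\ne i)=o(1)$. Hence $\mathbb E_i(\tau-\lambda)_+\ge(1-\eta-o(1))T_i'$. Use (16) and $r\le1$, and let $\eta\downarrow0$. □

## Appendix E: Proof of Theorem 4

By (11), $q\sim\chi^2/2$. Fix $\eta\in(0,1)$. For small $\zeta$, (11) and Lemma 1 place the rate between those of Gaussian pairs with chi-square divergences $(1\pm\eta)\chi^2$. It therefore suffices to treat $f_0=\mathcal N(0,1)$ and $f=\mathcal N(\mu,1)$ as $\mu\downarrow0$. Constants may depend on $K$.

Let $e_m$ be the probability that two independent $K$-walks agree at step $m$. The local limit theorem gives $e_m\sim(4\pi\sigma^2m)^{-1/2}$. Comparison with a Dirichlet integral yields

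$$a_k(T):=\chi^{2k}\sum_{0=m_0<m_1<\dots<m_k\le T}\ \prod_{h=1}^ke_{m_h-m_{h-1}}\le\frac{(C\chi^2\sqrt T)^k}{\Gamma(1+k/2)}.\tag{17}$$

*Step 1: A finite-block estimate.* We show that

$$0\le D_T-TJ\le C+\tfrac12\log(1+T\chi^4).\tag{18}$$

Let the front be present, and let $\mathbf Y_n$ denote lines $T+1,\dots,T+n$. Write $\bar D_n$ for the divergence of their law from pure noise, and $\mathsf I$ for mutual information. The noise law is a product, so

$$D_{T+n}\ge D_T+\bar D_n,\qquad D_n=\bar D_n+\mathsf I(X_T;\mathbf Y_n).$$

Put $N=\lceil\chi^{-4}\rceil$. By the Markov property, for every $n$,

$$\mathsf I(X_T;\mathbf Y_n)\le\mathsf I(X_T;\mathbf Y_N,X_{T+N})=:\mathsf I_*.$$

Iterating $D_{T+n}\ge D_T+D_n-\mathsf I_*$ gives $TJ\ge D_T-\mathsf I_*$.

Let $Z_N(x)$ be the part of $Z_N$ from paths ending at $x$. Mutual information is at most the average divergence from any fixed reference law. Take as reference the product of pure noise and the law of $X_{T+N}$. With $\mathsf H$ denoting entropy, Jensen's inequality gives

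$$\mathsf I_*\le\mathsf H(X_{T+N})+\mathbb E\log Z_N(X_N)\le\mathsf H(X_{T+N})+\log\sum_x\mathbb E_0Z_N(x)^2.$$

Expand the second moment over the meeting times of two walks that meet at step $N$. When $k$ earlier meeting times are selected, one of the $k+1$ gaps is at least $N/(k+1)$. Hence, by (17),

$$\sum_x\mathbb E_0Z_N(x)^2\le CN^{-1/2}\sum_{k\ge0}(k+1)^{3/2}a_k(N)\le CN^{-1/2}.$$

The standard bound $\mathsf H(X_n)\le\frac12\log(2\pi e(n\sigma^2+1/12))$ now proves (18).

*Step 2: The block limit does not depend on $K$.* We follow the method of [19], [20]. Fix $s>0$ and let $T=\lfloor s\sigma^2/\chi^4\rfloor$. In pure noise, expanding $W=1+\xi$ gives

$$Z_T=1+\sum_{k\ge1}\ \sum_{0<m_1<\dots<m_k\le T}\ \sum_{x_1,\dots,x_k}\ \prod_{h=1}^kK^{*(m_h-m_{h-1})}(x_h-x_{h-1})\,\xi_{m_h,x_h}.$$

The orders are orthogonal, and order $k$ has second moment $a_k(T)$. By (17), the tail of the series is uniformly small in $L^2$. The correlation of $\xi$ with the Gaussian sample $Y$ is $\mu/\chi\to1$. Thus replacing $\xi$ by $\chi Y$ changes each fixed order by $o(1)$ in $L^2$.

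Realize $Y_{m,x}$ as the normalized integral of one planar white noise over the cell

$$\Big(\frac{m-1}T,\frac mT\Big]\times\Big(\frac{x-1-m\mathbb EG_1}{\sigma\sqrt T},\frac{x-m\mathbb EG_1}{\sigma\sqrt T}\Big].$$

Order $k$ becomes a multiple Wiener integral. By the local limit theorem, its kernel converges almost everywhere to

$$s^{k/4}\,\mathbf 1\{0<t_1<\dots<t_k<1\}\prod_{h=1}^k\phi_{t_h-t_{h-1}}(y_h-y_{h-1}),$$

where $\phi_t$ is the $\mathcal N(0,t)$ density and $t_0=y_0=0$.

The squared kernel norms are $a_k(T)$. They converge to the squared norm of this limit, by the asymptotics of $e_m$, dominated convergence, and $\int\phi_t^2=(4\pi t)^{-1/2}$. The kernels therefore converge in $L^2$.

Thus $Z_T$ converges in $L^2$ to a variable whose law depends only on $s$. Since $|\varphi(x)|\le1+x^{3/2}$, we obtain $D_T\to\mathcal D(s)$ for a function $\mathcal D$ that does not depend on $K$.

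*Step 3: The constant.* By (18), every limit point of $\sigma^2J/\chi^4$ lies in

$$\Big[\frac{\mathcal D(s)-C-\frac12\log(1+s\sigma^2)}s,\ \frac{\mathcal D(s)}s\Big].$$

For $K=K_{1/2}$, the limit is $1/12$ by Theorem 2. Hence $\mathcal D(s)/s\to1/12$ as $s\to\infty$. Letting $s\to\infty$ for the given $K$ completes the proof. □
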